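# How much can a linear surrogate change the convergence rate of a (1+1) evolutionary algorithm? A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Xie and Zou bounded the relative change in convergence rate that occurs when a (1+1) evolutionary algorithm with Gaussian mutation, minimizing $x^2$ on the real line, screens its candidates with a linear surrogate. We prove their bound with one application of the Cauchy–Schwarz inequality and no case analysis. The proof gives the stronger bound $(1-p)/(3(1+p))$ at every non-optimal point and for every mutation strength, where $p$ is the probability of evaluating a candidate that the surrogate judges to be no better. We also examine their second estimate, for the one-dimensional Rastrigin function. For fixed $p<1$ and a non-constant surrogate, we determine exactly where it is valid. It holds on every bounded interval, but fails far from the optimum when the mutation strength is fixed.

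**Keywords:** Surrogate-assisted evolutionary algorithm; Linear surrogate; Convergence rate; Cauchy–Schwarz inequality

## 1. Introduction

When function evaluations are expensive, an evolutionary algorithm (EA) can use a cheap model to decide which candidates deserve one [5]. Chen, Xie and Zou [4] analyzed this idea for a (1+1)EA with a first-order polynomial model. Their main result, Theorem 1 of [4], limits the effect of the model on the convergence rate for $f(x)=x^2$. Their Theorem 2 asserts a lower bound on its effect for Rastrigin's function.

Later studies of surrogate-assisted (1+1) strategies on the sphere treat the surrogate as an inexact copy of the objective [6,7]. Without a surrogate, the expected gain in distance is the classical progress rate [1]. Chen and He [3] computed the expected relative decrease of $x^2$ in closed form and maximized it numerically. The only earlier proof of the main theorem of [4] known to us is the original one. It distinguishes two positions of the archive point, estimates split integrals in each case, and finishes with an exponential bound on a Gaussian probability.

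This paper shows that all three steps can be dropped. The original proof replaces the relative gain of a successful step by its upper bound $1$. If the gain is kept, the Cauchy–Schwarz inequality bounds its mean by $1/4$, and the theorem follows in a stronger form. Conditioning on the event that a candidate is evaluated is taken from [4], and our identity (1) is a compact form of Eqs. (6) and (12) there. No result of [4] is assumed.

Section 2 describes the algorithms and derives this identity. Section 3.1 proves the main theorem. Section 3.2, which the main proof does not need, corrects and proves the Rastrigin estimate. Section 4 concludes.

## 2. The (1+1)EA and its surrogate-assisted version

### 2.1. The linear model

Let $f:\mathbb R\to\mathbb R$ be the function to be minimized. The archive consists of the present individual $x$ and a second point $s$. The surrogate $f_A$ is the affine function that agrees with $f$ at these two points.

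We assume $f(s)>f(x)$, so that $f_A$ is not constant. This is also assumed, implicitly, in [4], where the event $f_A(x')<f(x)$ is given probability $1/2$. For both test functions below it holds almost surely if the initial archive has a density, and every update preserves it.

### 2.2. The two algorithms

Fix $\sigma>0$ and $p\in[0,1]$. Both algorithms draw candidates $x'=x+\delta$ with independent mutations $\delta\sim N(0,\sigma^2)$.

**Algorithm 1** (the surrogate-assisted (1+1)SAEA). Repeat:

1. Draw $x'$.
2. If $f_A(x')<f(x)$, evaluate $f(x')$. Otherwise evaluate it with probability $p$.
3. If $x'$ was evaluated and $f(x')<f(x)$, replace $(x,s)$ by $(x',x)$ and refit $f_A$.

**Algorithm 2** (the (1+1)EA). Repeat: draw $x'$, evaluate it, and replace $x$ by $x'$ if $f(x')<f(x)$.

Time is counted in evaluations of $f$, and expectations are conditional on the present archive. Put

$$\theta=\frac{1-p}{1+p},\qquad S=\begin{cases}+1,& f_A(x')<f(x),\\ -1,&\text{otherwise.}\end{cases}$$

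Since $f_A$ is affine and non-constant with $f_A(x)=f(x)$, we have $S=\varepsilon\operatorname{sgn}(x-x')$ almost surely, for a sign $\varepsilon$ fixed by the archive. In particular $\mathbf E S=0$.

Algorithm 1 evaluates a given candidate with probability $\frac{1+p}{2}(1+\theta S)$, whose mean is $\frac{1+p}2$. A skipped candidate changes nothing. Hence the next evaluated candidate has density $1+\theta S$ with respect to the law of $x'$. Writing $\mathbf E_i\,g$ for the mean of an integrable function $g$ at the next candidate evaluated by Algorithm $i$, we obtain

$$\mathbf E_2\,g=\mathbf E\,g(x'),\qquad \mathbf E_1\,g-\mathbf E_2\,g=\theta\,\mathbf E[S\,g(x')].\tag{1}$$

## 3. Comparison of the two algorithms

### 3.1. Exploitation: the quadratic function

Let $f(x)=x^2$, and let $x^{(t)}$ be the individual after $t$ evaluations.

**Definition 1** ([4]). The convergence rate of Algorithm $i$ at $x\ne0$ is

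$$R_C^i(x)=\mathbf E\left[\,|x^{(t+1)}|/|x^{(t)}|\ \middle|\ x^{(t)}=x\right].$$

**Theorem 1.** *Let $f(x)=x^2$. For all $x\neq0$, $\sigma>0$ and $p\in[0,1]$,*

$$\left|\frac{R_C^1(x)}{R_C^2(x)}-1\right|\ \le\ \frac{1-p}{3(1+p)}\ \le\ \frac{(1-p)(1-\mathcal E(x,\sigma))}{(1+p)(1+\mathcal E(x,\sigma))},\tag{2}$$

*where $\mathcal E(x,\sigma)=\frac12e^{-8x^2/\sigma^2}$.*

The inequality between the outer terms is Theorem 1 of [4].

**Proof.** Let $g(y)=\max\{0,1-|y|/|x|\}$ be the relative gain from evaluating $y$, and let $G=\mathbf E\,g(x')$. Then $R_C^i=1-\mathbf E_i\,g$, so (1) gives

$$R_C^2=1-G,\qquad |R_C^1-R_C^2|\le\theta G.$$

Write $x'=x(1-u)$. The variable $u$ has a centered normal density $\psi$, of variance $\tau^2=\sigma^2/x^2$. The gain $g(x')$ equals $h(u)=\min\{u,2-u\}$ for $0\le u\le 2$ and vanishes otherwise. By the Cauchy–Schwarz inequality,

$$G^2=\left(\int_0^2h\psi\,du\right)^2\le\int_0^2\frac{h(u)^2}{u}\,du\int_0^\infty u\,\psi(u)^2\,du=\frac{4\ln2-2}{4\pi}<\frac1{16}.$$

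Here the two integrals are

$$\int_0^1u\,du+\int_1^2\Big(\frac4u-4+u\Big)du=4\ln2-2,\qquad \int_0^\infty\frac{u\,e^{-u^2/\tau^2}}{2\pi\tau^2}\,du=\frac1{4\pi},$$

and $4\ln 2-2<0.78<\pi/4$. Thus $G<1/4$, and $|R_C^1/R_C^2-1|\le\theta G/(1-G)\le\theta/3$. The second inequality in (2) holds because $\mathcal E\le1/2$. □

The weight $u$ is chosen to make the Gaussian integral independent of the variance, so no estimate involving $x$ or $\sigma$ is needed. The bound does not depend on $s$ either, and so it survives averaging over the archive. Even the excluded case of a constant surrogate is harmless: for $p>0$ the two rates then coincide, and for $p=0$ no further evaluation occurs, so $R_C^1$ is undefined.

The constant $1/3$ is close to optimal. Since $S$ is constant where $g>0$, the left side of (2) equals $\theta G/(1-G)$. For $\sigma=|x|$, with $\varphi$ and $\Phi$ the standard normal density and distribution function,

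$$G=\varphi(0)-2\varphi(1)+\varphi(2)+2\big(\Phi(2)-\Phi(1)\big)=0.2408\ldots$$

Hence, for $p<1$, the constant cannot be lowered to $0.31$. By comparison, the factor $(1-\mathcal E)/(1+\mathcal E)$ tends to $1$ as $|x|/\sigma\to\infty$.

### 3.2. Exploration: Rastrigin's function

Now let

$$f(x)=x^2-10\cos2\pi x+10=x^2+20\sin^2\pi x.$$

As in [4], the expected improvement of fitness value for Algorithm $i$ is

$$EIFV^{(i)}(x)=\mathbf E\big[\,|x^{(t)}|-|x^{(t+1)}|\ \big|\ x^{(t)}=x\big].$$

Let $k$ be an integer nearest to $|x|$, and set

$$\Delta=\big|EIFV^{(1)}(x)-EIFV^{(2)}(x)\big|,\qquad L=\frac{\sqrt k}{\sigma}\,e^{-2/\sigma^2}.$$

Theorem 2 of [4] states that $\Delta=\Omega(L)$. This cannot hold without restriction, because one step gains at most $|\delta|$, whereas $L$ is unbounded in $x$. The following theorem supplies the missing truncation.

**Theorem 2.** *For Rastrigin's function with a non-constant surrogate, and for all $x\in\mathbb R$, $\sigma>0$ and $p\in[0,1]$,*

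$$c\,\theta\min\{\sigma,L\}\le\Delta\le\theta\sigma,\qquad c=\frac1{800\sqrt{2\pi}}.\tag{3}$$

**Proof.** By symmetry assume $x\ge0$. Let $\varphi_\sigma$ be the density of $\delta$, and let $g(y)=(x-|y|)\mathbf 1\{f(y)<f(x)\}$. By (1), $\Delta=\theta|D|$, where

$$D=\int_{\mathbb R}\operatorname{sgn}(x-y)\,g(y)\,\varphi_\sigma(x-y)\,dy.$$

Since $|g(y)|\le|x-y|$, we have $|D|\le\mathbf E|\delta|\le\sigma$. This is the upper bound.

For the lower bound we pair $y$ with $-y$, as in [4]. If $y>x$, then $g(y)=g(-y)\le0$, and the two points together contribute

$$-g(y)\big[\varphi_\sigma(y-x)-\varphi_\sigma(y+x)\big]\ge0.$$

The integrand is also nonnegative on $[-x,x]$. Therefore

$$D\ge\int_J(x-y)\,\varphi_\sigma(x-y)\,dy\tag{4}$$

for every interval $J\subset[0,x]$ on which $f<f(x)$. If $k=0$, then $L=0$ and there is nothing to prove. Two cases remain.

1. *Suppose $1\le k\le64$.* Again following [4], we use the neighboring basin, and take $J=[k-1,\,k-1+\frac1{40}]$. For $y\in J$ we have $\frac25\le x-y\le\frac32$ and

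$$20\sin^2\pi y\le\frac{\pi^2}{80}<\frac4{25}\le(x-y)^2\le x^2-y^2.$$

Thus $f(y)<x^2\le f(x)$. Since $\sqrt k\le8$, inequality (4) gives $D\ge\frac1{100}\varphi_\sigma(3/2)\ge cL$.

2. *Suppose $k>64$.* Take $J=[x/2,x)$. Then $f'(y)\ge2y-20\pi>0$ on $J$, so $f<f(x)$ there. Using (4) and $1-e^{-v}\ge\frac12\min\{1,v\}$ for $v\ge0$, we get

$$D\ge\frac{\sigma}{\sqrt{2\pi}}\Big(1-e^{-x^2/(8\sigma^2)}\Big)\ge\frac1{2\sqrt{2\pi}}\min\Big\{\sigma,\frac{x^2}{8\sigma}\Big\}.$$

This is at least $c\min\{\sigma,L\}$, because $x^2/8\ge\sqrt k$. □

Fix $p<1$. By (3), the estimate $\Delta=\Omega(L)$ holds uniformly on a set of pairs $(x,\sigma)$ if and only if $L/\sigma$ is bounded on that set. Now

$$L/\sigma=\sqrt k\,\sigma^{-2}e^{-2/\sigma^2}\le\frac{\sqrt k}{2e}.$$

So the estimate holds on every bounded interval of $x$, uniformly in $\sigma$. For example, $\Delta\ge c\theta L$ whenever $|x|\le29$.

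The estimate is false for fixed $\sigma$ as $|x|\to\infty$, and also for $p=1$, where $\Delta=0$. The argument in [4] places a local minimum near each integer, but $f$ has no critical points outside $[-10\pi,10\pi]$, as noted in [2].

## 4. Conclusions and future work

On $f(x)=x^2$, the main theorem of [4] comes down to two facts. Screening alters the mean relative gain by at most the fraction $(1-p)/(1+p)$, and that gain is below $1/4$ for every Gaussian mutation. Together they yield a uniform bound that is stronger than the original one and nearly sharp. On the one-dimensional Rastrigin function, the same screening identity proves the second estimate of [4] for $p<1$ throughout the range where it is true.

Both results concern a single evaluation. Extending them to a whole run would require following the sign of the surrogate's slope as the archive changes.

## References

[1] H.-G. Beyer, The Theory of Evolution Strategies, Springer, 2001.

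[2] Y. Chen, J. He, Average convergence rate of evolutionary algorithms II: continuous optimization, arXiv:1810.11672, 2018.

[3] Y. Chen, J. He, Exploitation and exploration analysis of elitist evolutionary algorithms: a case study, arXiv:2001.10932, 2020.

[4] Y. Chen, W. Xie, X. Zou, How can surrogates influence the convergence of evolutionary algorithms?, Swarm and Evolutionary Computation 12 (2013) 18–23.

[5] Y. Jin, Surrogate-assisted evolutionary computation: recent advances and future challenges, Swarm and Evolutionary Computation 1 (2011) 61–70.

[6] A. Kayhani, Design of a Surrogate Assisted (1+1)-ES, Master's thesis, Dalhousie University, 2018.

[7] J. Yang, D.V. Arnold, A surrogate model assisted (1+1)-ES with increased exploitation of the model, in: Genetic and Evolutionary Computation Conference, 2019, doi:10.1145/3321707.3321728.
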